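# Strided Difference Bound Matrices with Symbolic Strides: Cutoffs and a Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strided Difference Bound Matrices (SDBMs) describe tiled loop nests once the tile sizes are fixed. We determine when a property of SDBMs can be verified for all tile sizes at once. Strides are symbolic and obey a prescribed partial order of divisibility. Properties are first-order sentences over difference bounds and single-variable congruences, with bounds affine in the parameters. We prove that validity is decidable exactly when each stride is incomparable with at most one other. In that case it suffices to test parameter values up to a doubly exponential cutoff, which gives an EXPSPACE algorithm. No elementary cutoff exists if variables may also be added. For harmonic strides the cutoff is singly exponential and validity is PSPACE-complete. If some stride is incomparable with two others, it is undecidable even whether a union of four-variable SDBMs is always non-empty. For arbitrary orders, validity is coNEXP-complete when the moduli within each quantified part of the sentence form a chain.

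## 1 Introduction and Motivation

Tiling introduces congruences into the iteration space of a loop nest. The tile of size $d$ that contains iteration $i$ starts at the point $t$ with $t\equiv 0 \bmod d$ and $0\le i-t\le d-1$. Pitchanathan, Cohen, Zinenko and Grosser [17] introduced *Strided Difference Bound Matrices* (SDBMs) to capture such constraints, and found that they cover most of the integer sets arising in several compilers. They also isolated the *harmonic* case, in which the strides form a divisibility chain, and gave a polynomial-time satisfiability test for it.

In an SDBM the strides are numbers. Tile sizes, however, are often chosen by an autotuner or at run time [18]. One would like to validate a transformation once, for every choice. This takes us outside Presburger arithmetic. Exact methods are known when everything depends on one symbolic size [5,12,15], and when there is no quantifier alternation [4,14]. But tiled programs have several sizes, and comparing two projections already alternates quantifiers.

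This paper determines which families of symbolic strides can be handled. The input is a first-order sentence over SDBM constraints, together with a *pattern*, a partial order that records which strides are promised to divide which. We call the pattern *tame* if each stride is incomparable with at most one other, and *wild* otherwise. A harmonic chain is tame, and so is a pair of unrelated tile sizes.

For tame patterns we prove a cutoff theorem: if a sentence fails for some parameter values, then it fails for values of at most exponentially many bits. This puts validity in EXPSPACE. For harmonic patterns polynomially many bits suffice, and validity is PSPACE-complete. The restriction to difference bounds is essential. If variables may be added, then validity for two unrelated strides has no elementary algorithm.

For every wild pattern we prove undecidability. It holds already for the question whether a finite union of SDBMs, each with at most four variables, is non-empty for all parameter values. In particular, a two-level tiling together with one unrelated tile size is enough.

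Finally, many loop nests use unrelated tile sizes in different dimensions but never compare those dimensions. We show that any number of chains can be handled, in coNEXP, provided that each quantified part of the sentence takes its moduli from a single chain.

The main difficulty is the cutoff for two unrelated strides $a$ and $b$. Their multiples interleave in a way governed by the continued fraction of $b/a$, which can be arbitrarily long. We show that a quantifier inspects a stretch of this continued fraction at only polynomially many positions. These positions do not depend on the values of the other variables, so the stretches between them can be shortened.

## 2 Symbolic Strides, Patterns, and SDBM Logic

All variables range over $\mathbb Z$. As in [17], $\lfloor x\rfloor_d$ is the largest multiple of $d$ not exceeding $x$. The *norm* of an integer combination is the sum of the absolute values of its coefficients. Signs take values in $\{-1,0,1\}$.

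There are two kinds of *parameters*: *strides*, which are positive integers, and *size parameters*, which are arbitrary integers. A *valuation* assigns values to the parameters. A *bound* is an affine function of the parameters with integer coefficients, written in binary.

**Definition 1.** An *atom* has the form
$$x-y\le \ell \qquad\text{or}\qquad x\equiv \ell \bmod d,$$
where $x$ and $y$ are variables or $0$, $\ell$ is a bound, and $d$ is a stride. A *parametric SDBM* is a conjunction of atoms. *SDBM logic* is the closure of the atoms under Boolean connectives and quantification over variables. A *sentence* has no free variables, but may contain parameters.

The logic expresses emptiness and inclusion for all sets built from parametric SDBMs by union, complement and projection. For example,
$$\forall s\,\bigl(s\equiv 0 \bmod a\ \wedge\ 0\le s<p\ \to\ \exists t\,(t\equiv 0\bmod b\ \wedge\ t\le s-1\ \wedge\ s+a<t+2b)\bigr)$$
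says that each consumer tile of size $a$, extended by one element on both sides, meets at most two producer tiles of size $b$. Tiles are represented by their origins. The logic has no sums of variables and no multiplication by strides.

**Definition 2.** A *pattern* is a partial order $\preceq$ on a finite set of strides. It is *harmonic* if it is total, *tame* if each stride is incomparable with at most one other, and *wild* if it is not tame. A valuation *respects* the pattern if $d\preceq d'$ implies $d\mid d'$. A sentence is *valid* if it holds under every valuation that respects the pattern.

**Theorem 3.** *There is a polynomial $f$ such that the following hold, where $S$ is the combined length of a pattern and a sentence.*

1. *For harmonic patterns, a sentence that is not valid has a counterexample with all parameters at most $2^{f(S)}$ in absolute value. Validity is PSPACE-complete.*
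2. *For tame patterns, the same holds with the cutoff $2^{2^{f(S)}}$, and validity is in EXPSPACE.*
3. *For each fixed wild pattern, it is undecidable whether a given finite union of parametric SDBMs, each with at most four variables, is non-empty under every valuation that respects the pattern.*

We use the following standard fact about integer programs. Its bound does not depend on the number of inequalities.

**Lemma 4** ([20, Theorem 17.1 and its proof]). *Let $Az\le\gamma$ be an integer system in $m$ unknowns whose entries have absolute value at most $M\ge2$. Every integer solution has the form $z_0+\sum_{i=1}^m\mu_iz_i$ with $\mu_i\in\mathbb N$, where $Az_0\le\gamma$, $Az_i\le0$ for $i\ge1$, and $z_0,\dots,z_m$ are integer vectors with entries bounded by $(mM)^{O(m)}$.*

## 3 Cutoffs

After negating the sentence, our task is to turn a satisfying valuation into a small one. We first simplify the atoms. Call a sentence *simple* if its atoms have the forms
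$$s<s'+p,\qquad s=s'+p,\qquad d\mid x,$$
where $p$ is a size parameter or $0$, and $s,s'$ are variables, size parameters or $0$.

Every sentence can be made simple in polynomial time by adding size parameters and conjuncts that define them. The number $1$ is the least positive integer. The value of a stride $d$ is the least positive $x$ with $d\mid x$. Every bound is then obtained by polynomially many additions and subtractions. Lastly, $x\equiv p\bmod d$ becomes $\exists y\,(d\mid y\wedge x=y+p)$.

### 3.1 Splitting a valuation into levels

We will write integers in a mixed radix system determined by the strides. Each digit lives in a structure of the following kind.

**Definition 5.** A *level* is one of the following structures.

- A *top* level has domain $\mathbb Z$.
- A *plain* level has domain $[0,r)$ and the constant $r\ge1$.
- A *double* level has domain $[0,r)$, the constant $r=ab$ with $a,b$ coprime, and the predicates $a\mid x$ and $b\mid x$.

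Each level also has the constant $1$ and constants $p_1,\dots,p_n$ in its domain. Its difference atoms are $x-y\le\ell$, where $x,y$ are variables or $0$ and $\ell$ is an integer combination of constants. Two levels of the same kind are *$k$-equivalent* if they satisfy the same sentences of quantifier rank at most $k$ in which every $\ell$ has norm at most $5$.

Suppose that the pattern is tame. If two strides are incomparable, then any third stride is comparable with both, so it lies above both or below both. The pattern is therefore a linear sequence of blocks $B_1,B_2,\dots$ of size one or two. A valuation that respects it gives a chain
$$1\mid\gcd B_1\mid\operatorname{lcm}B_1\mid\gcd B_2\mid\operatorname{lcm}B_2\mid\cdots.$$
Omit the lcm of each singleton block, and call the resulting chain $1=D_0\mid\dots\mid D_L$. Put $r_l=D_{l+1}/D_l$. Every integer is uniquely $\sum_l x_lD_l$, with $0\le x_l<r_l$ for $l<L$ and $x_L\in\mathbb Z$.

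Position $l$ defines a level whose constants $p_j$ are the $l$th digits of the size parameters. It is a double level when $D_l$ and $D_{l+1}$ are the entries contributed by a two-element block $\{D_la,D_lb\}$. Conversely, every tuple of levels of the appropriate kinds comes from a valuation that respects the pattern.

**Lemma 6 (Digit Lemma).** *If two valuations of a tame pattern have $k$-equivalent levels at every position, then they satisfy the same simple sentences of quantifier rank at most $k$.*

*Proof.* The carries in the addition $s'+p$ are determined by the signs of $s'_l+p_l+\kappa-r_l$ for $\kappa\in\{0,1\}$. Given the carries, the lexicographic comparison of $s$ with $s'+p$ is determined by the signs of $s_l-s'_l-p_l-\kappa+\kappa'r_l$ for $\kappa,\kappa'\in\{0,1\}$, where the last summand is absent on the top level. Next, $D_l\mid x$ iff the digits below $l$ vanish. On a double level, $D_la\mid x$ iff in addition $a\mid x_l$, and likewise for $b$.

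Thus each simple atom is a fixed Boolean combination of level atoms of norm at most $5$. Duplicator wins the $k$-round Ehrenfeucht–Fraïssé game by following a winning strategy on each level separately. ∎

It remains to shrink one level at a time. We use a test-point argument in the style of Cooper [7].

**Lemma 7.** *Let $\psi(x,\bar y)$ have only difference atoms of norm at most $H$, and let its quantifiers range over subsets of a set $Z$. Fix $\bar y$. If $\psi$ has a witness $x\in\mathbb Z$, then it has one of the form $y+\ell$, where $y\in\bar y\cup\{0\}\cup Z$ and $\ell$ has norm at most $H+1$.*

*Proof.* If $0$ is a witness, we are done. Otherwise, move a witness towards $0$ in unit steps until the next step would falsify $\psi$. That step changes the truth value of some instance of an atom, so the current witness has the stated form. ∎

**Corollary 8.** *Two plain levels, or two top levels, are $k$-equivalent if every combination of constants of norm at most $6\cdot2^k$ has the same sign in both. Every such level has the same signs as one whose constants have $\mathrm{poly}(n,k)$ bits.*

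*Proof.* Write the range of each variable into the formula, and eliminate quantifiers from the inside out using Lemma 7 with $Z=\varnothing$. Each step replaces the norm bound $H$ by $2H+1$. This proves the first claim. The sign conditions form an integer linear system in the constants, so Lemma 4 proves the second. ∎

### 3.2 Validity for harmonic patterns in PSPACE

*Proof of Theorem 3(1).* A harmonic pattern has no double levels, so Lemma 6 and Corollary 8 give the cutoff.

Under a given valuation of any tame pattern, a simple sentence can be evaluated in space polynomial in its length and the bit size of the valuation. Indeed, the lower digits range over finite intervals. Regarding their quantifiers as finite conjunctions and disjunctions leaves a formula about the top level. By the elimination above, the top digit of each quantified variable can be sought within $6\cdot2^kM$ of $0$ or of an earlier top digit. Here $k$ is the quantifier rank and $M$ is the largest absolute value of a top-level constant.

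Testing all valuations up to the cutoff therefore takes polynomial space. For hardness, translate a quantified Boolean formula by reading $x\le0$ as a truth value. ∎

**Generalizing to several chains.** Call a sentence *locally harmonic* if it is a Boolean combination of sentences, its *components*, in each of which the moduli form a chain of the pattern. The bounds in a component may mention all parameters.

**Theorem 9.** *Validity of locally harmonic sentences, with an arbitrary pattern as part of the input, is coNEXP-complete.*

*Proof.* Satisfiability in existential Presburger arithmetic with divisibility (EPAD) is in NEXP [13] and is NEXP-hard [3]. For hardness, regard the variables of an EPAD formula as size parameters. For each atom $\ell\mid\ell'$ introduce a new stride, require it to equal $|\ell|$ if $\ell\ne0$, and treat $\ell=0$ separately.

For the upper bound, we decide satisfiability of a simple locally harmonic sentence. The conjuncts added during simplification use at most one modulus each, so they preserve local harmonicity. Let $\xi$ be the vector consisting of $1$, the parameters, and all $\lfloor p\rfloor_d$ for size parameters $p$ and strides $d$.

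Split each component into levels using its own chain. After multiplication by $D_l$, the constants of level $l$ become $D_l$, $D_{l+1}$ and $\lfloor p\rfloor_{D_l}-\lfloor p\rfloor_{D_{l+1}}$, with the terms in $D_{l+1}$ absent on the top level. The sign conditions of Corollary 8 are therefore linear conditions on $\xi$.

Guess a valuation of polynomial bit size separately for each component, evaluate the components, and check that their Boolean combination is true. Write down the exponentially many linear conditions saying that $\xi$ has the same signs as each guessed valuation. Guess vectors $z_0,z_1,\dots$ for this system as in Lemma 4, and verify their inequalities.

It remains to ask whether some $\xi=z_0+\sum\mu_iz_i$ comes from a valuation that respects the pattern. Since $y=\lfloor p\rfloor_d$ means $d\mid y$ and $0\le p-y<d$, this is an EPAD instance of polynomial size. By Lemmas 4 and 6 and Corollary 8, some guess succeeds iff the sentence is satisfiable. ∎

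### 3.3 Validity for tame patterns in EXPSPACE

We now shrink double levels. The next proposition, proved in Appendix A, shows that the argument must exploit the form of the atoms.

**Proposition 10.** *If $x+y=z$ is allowed as an atom, then validity for two incomparable strides has no elementary algorithm and no elementary cutoff.*

**Segments.** Fix $n\ge1$. A *segment* $w$ is a non-empty sequence of *letters* $(e_i,z_i)$, $1\le i\le N$, where $e_i$ is a positive integer, $z_i\in\mathbb Z^n$ and $\|z_i\|_\infty\le e_i$. The $e_i$ will be partial quotients, and the $z_i$ will hold digits of constants.

Let $v_0,v_1$ be a basis of $\mathbb Z^2$. Starting from $q_0=\rho_{N+1}=0$ and $q_1=\rho_N=1$, put
$$v_{i+1}=e_iv_i+v_{i-1},\qquad q_{i+1}=e_iq_i+q_{i-1},\qquad \rho_{i-1}=e_i\rho_i+\rho_{i+1}.$$
The $q_i$ are non-decreasing, the $\rho_i$ are non-increasing, and $\rho_{i+2}\le\rho_i/2$. Set $a=\rho_1$ and $b=\rho_0$. Then $a\le b$ are coprime, and Euclid's algorithm shows that every such pair occurs. Since $q_{i+1}\rho_i+q_i\rho_{i+1}$ does not depend on $i$, we also have $q_{N+1}=b$.

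Define linear maps by $X(v_i)=q_i$ and $Y(v_i)=(-1)^{i+1}\rho_i$. Explicitly,
$$X(\alpha v_0+\beta v_1)=\beta,\qquad Y(\alpha v_0+\beta v_1)=a\beta-b\alpha.\tag{1}$$
A vector thus represents a multiple of $a$ together with a multiple of $b$. The map $X$ gives the position of the first, and $Y$ gives their offset. Reading the vectors $(-1)^{i+1}v_i$ in reverse order exchanges the roles of $X$ and $Y$. We call this symmetry *reversal*.

For $1\le\sigma\le N+1$, the *cut* $\sigma$ lies just before letter $\sigma$. The *coordinates of $u$ at $\sigma$* are the integers $(\alpha,\beta)$ with $u=\alpha v_{\sigma-1}+\beta v_\sigma$. The letters between two cuts $\sigma<\tau$ form a *factor*. A factor is itself a segment, and we identify its vectors with $v_{\sigma-1},\dots,v_\tau$. It has its own maps $X$ and $Y$. In particular, its $X$ is the coordinate $\beta$ at $\sigma$.

The *size* of a vector $u$ in $w$ is the least integer $h\ge0$ such that $u=\sum_{i=0}^{N+1}y_iv_i$ with integers $|y_i|\le he_i$, where $e_0=e_{N+1}=1$. Size is subadditive.

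**Lemma 11.** *Let $h\ge1$ be an integer.*

*(a) If $u$ has size at most $h$, then $|X(u)|,|Y(u)|\le3hb$. Conversely, if $|X(u)|,|Y(u)|\le hb$, then $u=\sum y_iv_i$ with $|y_0|\le h+2$, $|y_{N+1}|\le h$, and $|y_i|\le e_i$ for $1\le i\le N$.*

*(b) Let $w=w_1\cdots w_m$. A vector of size at most $h$ is a sum of pieces, one of size at most $h$ in each $w_l$. Conversely, any such sum has size at most $3h$. At a cut $\sigma$ of the factorization, the sum of the earlier pieces has $|X|\le9hq_\sigma$, and the sum of the later pieces has $|Y|\le9h\rho_{\sigma-1}$.*

*(c) Let $u$ have coordinates $(\alpha,\beta)$ at $\sigma$, and let $|Y(u)|\le h\rho_{\sigma-1}$. Then $\alpha$ is within $h$ of the interval between $0$ and $\beta$, and $\operatorname{sgn}(\beta)X(u)\ge(|\beta|-h)q_\sigma$.*

*Proof.* (a) The sums $\sum_{i=1}^Ne_iq_i$ and $\sum_{i=1}^Ne_i\rho_i$ telescope and are at most $2b$. This gives the first claim. For the converse, expand $|X(u)|$ greedily in $q_{N+1},\dots,q_1$. The digits obey the stated bounds because $q_{i+1}\le(e_i+1)q_i$. What remains of $u$ has $X=0$, so it equals $y_0v_0$. Applying $Y$ gives $|y_0|b\le hb+2b$.

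(b) For the first claim, split the expansion at the cuts. In a sum of pieces, each index receives a contribution from at most three factors, which gives size at most $3h$. Now apply (a) to the prefix before $\sigma$, which has the same $X$ as $w$, and to the suffix after $\sigma$, which has the same $Y$ up to sign.

(c) Put $\theta=\rho_\sigma/\rho_{\sigma-1}\in[0,1]$. The hypothesis says that $|\alpha-\theta\beta|\le h$, and $X(u)=\beta(q_\sigma+\theta q_{\sigma-1})+(\alpha-\theta\beta)q_{\sigma-1}$. ∎

**Comparing segments.** The *generators* of $w$ are the four boundary vectors $v_0,v_1,v_N,v_{N+1}$ and the $n$ vectors $\sum_iz_{i,j}v_i$. Each has size at most $1$. Let $G_H$ be the set of formal integer combinations of generators of norm at most $H$. The same formal combination can be evaluated in any segment.

If $w=w_1\cdots w_m$, then each $g\in G_H$ splits as $\sum g_l$ with $g_l\in G_H$ in $w_l$. The boundary vectors go to the first and last factors, and the other generators split at the cuts. This rule does not depend on the letters.

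**Definition 12.** Given a tuple $\bar u$ of vectors, an *$H$-term* is a formal expression $u-u^*+g$, where $g\in G_H$ and $u,u^*$ are entries of $\bar u$ or $0$. It is *unary* if $u^*=0$. We write $(w,\bar u)\sim_H(w',\bar u')$ if

- every $H$-term has the same sign under $X$ on both sides, and is the zero vector on both sides or on neither;
- every unary $H$-term has the same sign under $Y$ on both sides.

The map $Y$ is never used to compare two entries of $\bar u$. Note also that related segments have lengths of equal parity, as the sign of $Y(v_N)$ shows.

**Lemma 13 (Gluing Lemma).** *Let $w=w_1\cdots w_m$ and $w'=w'_1\cdots w'_m$. Suppose that $(w_l,\bar u_l)\sim_{271H}(w'_l,\bar u'_l)$ for all $l$, and that all entries of these tuples have size at most $H$. Choose an $H$-term $t_l$ for each $l$.*

*Then $\sum t_l$ has the same sign under $X$ in $w$ and $w'$, and vanishes in both or in neither. If all $t_l$ are unary, it also has the same sign under $Y$.*

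*Proof.* Each $t_l$ has size at most $h=3H$. Let $(\alpha_l,\beta_l)$ be the coordinates of $T_l=t_l+\dots+t_m$ at the cut before $w_l$. By Lemma 11(b,c), there are two cases on each side. If $|\beta_l|>18h$, then $X(T_1)$ is non-zero and has the sign of $\beta_l$. Otherwise $|\alpha_l|+|\beta_l|\le45h$.

We descend from $l=m$. Suppose that $T_{l+1}$ has the same coordinates on both sides, of norm at most $45h$, as is the case for $T_{m+1}=0$. Then $T_l=t_l+T_{l+1}$ is given by the same term in $w_l$ and $w'_l$.

If $|\beta_l|\le18h$ on one side, subtract the corresponding combination of the first two boundary vectors. The result is an $(H+90h)$-term that vanishes on that side. Since $H+90h=271H$, it vanishes on the other side too. So the coordinates of $T_l$ agree, and we continue.

Otherwise $|\beta_l|>18h$ on both sides. The signs of $\beta_l$ agree, since $\beta_l$ is the value of the factor's own $X$ on a term, and we are done. If this never happens, then $T_1$ has the same coordinates at cut $1$ on both sides, and we are again done.

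The statement about $Y$ follows by reversal. That argument uses only unary terms, and corresponding cuts have the same parity. ∎

**Critical cuts.** For $g\in G_{2H}$ with $Y(g)\ne0$, let $i(g)$ be the least $i\ge1$ with $2\rho_i<|Y(g)|$. By minimality, or by Lemma 11(a) if $i(g)=1$,
$$2\rho_{i(g)}<|Y(g)|\le6H\rho_{i(g)-1}.\tag{2}$$
The *$H$-critical cuts* of $w$ are $1$, $N+1$, all $i(g)$, and all $i(g)+1$ with $i(g)\le N$.

**Lemma 14.** *For $H\ge2$, a segment has $O(n\log(nH))$ cuts that are $H$-critical.*

*Proof.* If $i(g')\ge i(g)+3$, then $|Y(g')|\le2\rho_{i(g)+2}\le\rho_{i(g)}<|Y(g)|/2$. Hence $3r$ distinct values of $i(g)$ yield $r$ elements of $G_{2H}$ whose subset sums are all distinct. These sums lie in $G_{2Hr}$, so $2^r\le(4Hr+1)^{n+4}$. ∎

The next lemma is the central step. Agreement between critical cuts is enough to answer one more quantifier.

**Lemma 15 (Extension Lemma).** *Let $H\ge10$, and factor $w=w_1\cdots w_m$ at its $H$-critical cuts. Let $w'=w'_1\cdots w'_m$, where $w'_l$ is a single letter whenever $w_l$ is. Suppose that $(w_l,\bar u_l)\sim_{2^{16}H}(w'_l,\bar u'_l)$ for all $l$, with all entries of size at most $H$. Put $\bar u=\sum\bar u_l$ and $\bar u'=\sum\bar u'_l$.*

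*For every $u$ of size at most $3$ in $w$, there is $u'$ of size at most $11$ in $w'$ with $(w,\bar u,u)\sim_H(w',\bar u',u')$. The same holds with the two sides exchanged.*

*Proof.* We first check that the factorization of $w'$ contains all its $H$-critical cuts. Let $g\in G_{2H}$. By Lemma 13, $Y(g)$ has the same sign on both sides. If it is non-zero, put $i=i(g)$ in $w$. The vectors $v_{i-1}$ and $v_i$ are boundary vectors of a factor, so Lemma 13 also preserves the signs of $Y(g\pm2v_{i-1})$ and $Y(g\pm2v_i)$. Hence $i(g)$ in $w'$ is the cut corresponding to $i$. If $i\le N$, the factor following this cut is a single letter on both sides. This proves the claim. The rest of the proof only needs all critical cuts to be present, so it suffices to treat $u$ in $w$.

We find a vector $\hat u$ with $(w,\bar u,\hat u)\sim_H(w,\bar u,u)$, a unary $H$-term $t$ over $\bar u$, an element $g\in G_H$ and a critical cut $\sigma$ such that
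$$|X(\hat u-t)|\le6Hq_\sigma,\qquad |Y(\hat u-g)|\le6H\rho_{\sigma-1}.\tag{3}$$
Recall that $|X(u)|,|Y(u)|\le9b$. If $X(u)=X(t)$ for some such $t$, take $\hat u=u$, $g=0$ and $\sigma=1$. If $Y(u)=Y(g)$ for some $g\in G_H$, take $\hat u=u$, $t=0$ and $\sigma=N+1$.

Otherwise, choose $t$ with the largest $X(t)$ below $X(u)$. Choose $g_-,g_+\in G_H$ whose $Y$-values are nearest to $Y(u)$ from below and from above. These exist because $G_H$ contains $\pm10v_0$ and $\pm10v_{N+1}$. Among the lattice vectors in the strip $Y(g_-)<Y<Y(g_+)$ with $X>X(t)$, let $\hat u$ have the least $X$. Then $X(t)<X(\hat u)\le X(u)$, so $\hat u$ can replace $u$. Put $i=i(g_+-g_-)$.

- If $X(\hat u-t)\le q_i$, then (2) gives (3) with $g=g_-$ and $\sigma=i$.
- Otherwise $\hat u-v_i$ lies outside the strip, by minimality. Thus $i\le N$, and $|Y(\hat u-g)|\le\rho_i$ for one of $g=g_\pm$. The strip is wider than $2\rho_i$, and subtracting $v_{i+1}$ moves $Y$ away from that edge by at most $\rho_i$. So $\hat u-v_{i+1}$ lies in the strip. Minimality now gives $X(\hat u-t)\le q_{i+1}$, and (3) holds with $\sigma=i+1$.

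Next, split $t=\sum t_l$ and $g=\sum g_l$, and put
$$\delta=\hat u-\sum_{w_l\text{ before }\sigma}g_l-\sum_{w_l\text{ after }\sigma}t_l.$$
We can write $\delta$ as $\hat u-t$ plus the earlier pieces of $t-g$, or as $\hat u-g$ plus the later pieces of $g-t$. These pieces have size at most $3H$. By (3) and Lemma 11(b), we get $|X(\delta)|\le33Hq_\sigma$ and $|Y(\delta)|\le33H\rho_{\sigma-1}$. By Lemma 11(c), the coordinates of $\delta$ at $\sigma$ have norm at most $165H$.

Assign $\delta$ to a factor adjacent to $\sigma$. This expresses $\hat u$ as a sum of unary $166H$-terms, one for each factor. Let $u'$ be the value of the same sum in $w'$. Every $H$-term over $(\bar u,\hat u)$ is now a sum of $167H$-terms of the factors, and these are unary if the original term is. Since $271\cdot167<2^{16}$, Lemma 13 gives $(w,\bar u,\hat u)\sim_H(w',\bar u',u')$.

In particular, $|X(u')|,|Y(u')|\le9b'$. So $u'$ has size at most $11$ by Lemma 11(a). ∎

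**Shortening a segment.** When there are no variables, a pumping argument applies. We defer its proof to Appendix A.

**Lemma 16 (Compression Lemma).** *For $H\ge2$ and every segment $w$, there is a segment $w'\sim_Hw$ that is no longer than $w$, has at most $H^{O(n^2)}$ letters, and has all $e_i\le(nH)^{O(n)}$.*

**Lemma 17.** *For every segment $w$ and all $k,H\ge1$, there is a segment $w'$ with $\log b'\le2^{\mathrm{poly}(n,k,\log H)}$ such that Duplicator wins the following game. In each of $k$ rounds, Spoiler picks a vector of size at most $3$ in either segment, and Duplicator picks a vector in the other. Duplicator wins if the final tuples satisfy $(w,\bar u)\sim_H(w',\bar u')$.*

*Proof.* We may assume that $H\ge11\cdot3^k$. Put $H_j=2^{16j}H$. Build a tree of factors of depth $k$ with root $w$: the children of a node of depth $j$ are its factors between consecutive $H_j$-critical cuts. By Lemma 14 there are $2^{\mathrm{poly}(n,k,\log H)}$ leaves.

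Apply Lemma 16 with $H_k$ to each leaf, and concatenate the results to form $w'$ and its tree. Single letters remain single letters. The bound on $b'$ follows from $b'\le\prod(e'_i+1)$.

Duplicator maintains the following invariant. With $j$ rounds left, each vector played so far is a sum of pieces of size at most $11\cdot3^{k-j}$, one for each node of depth $j$. Corresponding nodes, with their pieces, are related by $\sim_{H_j}$.

This holds initially. When Spoiler plays, split the new vector into pieces of size at most $3$ over the nodes of depth $j-1$. Apply Lemma 15 at each of these nodes, and reply with the sum of the answers. The pieces of the old vectors are added up over the children of each node, which at most triples their size. This restores the invariant, and the case $j=0$ is the winning condition. ∎

**Returning to integers.** We can now shrink a double level.

**Theorem 18.** *Every double level is $k$-equivalent to one with $\log r\le2^{\mathrm{poly}(n,k)}$.*

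*Proof.* By symmetry, assume $a\le b$. Let $A$ and $B$ be the sets of multiples of $a$ and of $b$ in $[0,ab)$.

Replace $a\mid x$ by $\exists z\in A\,(x=z)$, and likewise for $b$. Write the range of each original variable into the formula. Then remove the original quantifiers from the inside out by Lemma 7 with $Z=A\cup B$, using a quantifier over $A$ or $B$ for test points that come from $Z$. This gives a sentence of rank at most $k+1$ with quantifiers over $A$ and $B$ only, and with difference atoms of norm $O(2^k)$. The translation is valid in every double level, so it suffices to preserve such sentences.

*Encoding.* Take the $e_i$ from the continued fraction of $b/a$. Let a pair of vectors $(u,\tilde u)$ *encode* the integer $aX(u)+Y(\tilde u)$. By (1),

- the elements of $A$ are the integers encoded by $(u,0)$ with $0\le X(u)<b$ and $0\le Y(u)<b$;
- the elements of $B$ are the integers encoded by $(u,-u)$ with $0\le X(u)<b$ and $0\le Y(u)<a$.

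These vectors have size at most $3$, and the stated conditions are signs of unary $1$-terms.

Add auxiliary constants for $b$ and for $\lfloor p\rfloor_b$, where $p$ runs over the constants of the level. Encode the auxiliary constants by pairs $(u,-u)$ with $0\le Y(u)<a$. Encode $1$ by $(0,\pm v_N)$ and $ab$ by $(v_{N+1},0)$. Encode each remaining constant $p$ with $X(u)=\lfloor p/a\rfloor$ and $Y(\tilde u)=p\bmod a$, which is possible by Bézout's identity.

All these vectors can be chosen with $|X|,|Y|\le b$, and every code has $|Y(\tilde u)|\le a$. Store their digits from Lemma 11(a) in the entries $z_i$. We obtain a segment $w$ with $O(n)$ generators in which every code vector lies in $G_5$.

Apply Lemma 17 with $k+1$ rounds and a sufficiently large $H=O(2^k)$. In $w'$, define the constants by the same formal codes. Then $1$ is mapped to $1$, $ab$ is mapped to $a'b'$, and the auxiliary constants are mapped to multiples of $b'$. We check that $\sim_H$ preserves the atoms.

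*Atoms with at most one variable from $B$.* Such an atom reads $aX(t)+Y(\tilde t)\le0$. Here $t$ is an $O(2^k)$-term, and $\tilde t$ or $-\tilde t$ is a unary $O(2^k)$-term. The integer $\kappa=\lceil Y(\tilde t)/a\rceil$ has absolute value $O(2^k)$. It is the same on both sides, because it is certified by the signs of $Y(\tilde t-\kappa v_1)$ and $Y(\tilde t-(\kappa-1)v_1)$. The atom is equivalent to $X(t+\kappa v_1)\le0$, so it is preserved.

It follows that the new constants $p'_j$ lie in $[0,a'b')$. The statements that $0<b\le ab$ and that no element of $B$ lies strictly between $0$ and $b$ also use only such atoms. Hence the constant $b$ is mapped to $b'$.

*Atoms with two variables from $B$.* Consider $z-z^*\le\ell$, where $z^*$ is encoded by $(u^*,-u^*)$. The number $z-z^*-\lfloor\ell\rfloor_b$ is a multiple of $b$, and $0\le aX(u^*)-z^*<b$. So the atom is equivalent to
$$z-aX(u^*)\le\lfloor\ell\rfloor_b.$$
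If $\ell=\sum\lambda_pp$, then $\lfloor\ell\rfloor_b=\sum\lambda_p\lfloor p\rfloor_b+\kappa b$ with $|\kappa|=O(2^k)$. The same expression gives the corresponding floor in $w'$, since it is a multiple of $b'$ and the inequalities $0\le\ell-\lfloor\ell\rfloor_b<b$ are preserved. We are therefore back in the previous case.

Duplicator's strategy now shows that all the translated sentences have the same truth value in the two levels. ∎

*Proof of Theorem 3(2).* Shrink the double levels by Theorem 18 and the other levels by Corollary 8. Lemma 6 gives a satisfying valuation of at most exponentially many bits. Testing all such valuations as in Section 3.2 takes exponential space. ∎

## 4 Undecidability for Wild Patterns

A wild pattern contains a stride $c$ that is incomparable with two strides $a$ and $b$. Name them so that $b\not\preceq a$. Any values of $a,b,c$ with $a\mid b$ extend to a valuation that respects the pattern: give each stride $d$ the lcm of those of $a,b,c$ that are $\preceq d$. Our construction uses only these three strides. It is sound for all their values, and its intended solutions have $b=a^2$.

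Call a condition on the parameters *expressible* if it says that finitely many parametric SDBMs, each with at most four variables, are all empty. Conjunctions of expressible conditions are expressible. So are $\ell\le0$, $d\mid\ell$ and $\ell\bmod d\le\ell'$, since one variable witnesses the failure of each. We show that satisfiability of expressible conditions is undecidable. The idea is that three strides can imitate any number of further strides on bounded ranges.

**Definition 19.** Given size parameters $q,\Delta,L,t,t'$, put
$$T=\{x\in c\mathbb Z\cap[0,L]: x\bmod a\le t\},\qquad T'=\{x\in c\mathbb Z\cap[0,L]: x\bmod b\le t'\}.$$
These parameters form a *vernier* if

1. $q$ and $\Delta$ are positive multiples of $c$, and $L\ge0$;
2. $T=q\mathbb Z\cap[0,L]$ and $T'=(q+\Delta)\mathbb Z\cap[0,L]$;
3. there are no positive $x\in T$ and $x'\in T'$ with $0\le x'-x<\Delta$.

A pair of bounds $(\ell,\ell')$ is a *reading* of the vernier if $\ell\in T$, $\ell+\ell'\in T'$ and $0\le\ell'<q$.

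**Lemma 20.** *Being a vernier and being a reading are expressible. Every reading of a vernier equals $(jq,j\Delta)$ for some $j\in\mathbb N$.*

*Proof.* Given condition 1, the equation for $T$ says three things: $0\in T$; $T$ misses $(0,q)$; and $x\in T\iff x+q\in T$ for every multiple $x$ of $c$ in $[0,L-q]$. A violation is witnessed by the variables $x$, $\lfloor x\rfloor_a$ and $\lfloor x+q\rfloor_a$. The same applies to $T'$. A violation of condition 3 is witnessed by $x$, $x'$, $\lfloor x\rfloor_a$ and $\lfloor x'\rfloor_b$. All remaining conditions are of the basic kinds listed above.

For a reading, write $\ell+\ell'=j(q+\Delta)$. Suppose that $j\Delta\ge q$, and let $j_0\le j$ be least with $j_0\Delta\ge q$. Then $x=(j_0+1)q$ and $x'=j_0(q+\Delta)$ violate condition 3. Hence $j\Delta<q$, and $\ell=\lfloor\ell+\ell'\rfloor_q=jq$. ∎

Verniers can be realized one after another, because each imposes only an open condition on the fractional parts $\{c/a\}$ and $\{c/b\}$.

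**Lemma 21.** *Let $I,I'\subseteq(0,1)$ be non-empty open intervals, and let $\Delta_0,J\ge1$ be integers. For every sufficiently large integer $Q$, there are non-empty open intervals $I_1\subseteq I$ and $I'_1\subseteq I'$ with the following property. If $\{c/a\}\in I_1$ and $\{c/b\}\in I'_1$, then some vernier with $q=cQ$ and $\Delta=c\Delta_0$ has the readings $(jq,j\Delta)$ for all $0\le j\le J$.*

*Proof.* By inclusion–exclusion, $I$ contains $|I|\phi(Q)+O(2^{\omega(Q)})$ reduced fractions with denominator $Q$, where $\phi$ is Euler's function and $\omega$ counts prime divisors. This number tends to infinity. So for large $Q>J\Delta_0$ and $Q'=Q+\Delta_0$, there are reduced fractions $P/Q\in I$ and $P'/Q'\in I'$.

Choose $I_1=(P/Q,P/Q+\eta)\subseteq I$ with $0<\eta JQ'<1/(2Q)$. For $\theta\in I_1$ and integers $0\le x\le JQ'$, we then have
$$\{x\theta\}\le\frac1{2Q}\iff Q\mid x.$$
Choose $I'_1$ in the same way for $P'/Q'$. Set $L=cJQ'$, $t=\lfloor a/(2Q)\rfloor$ and $t'=\lfloor b/(2Q')\rfloor$. This gives conditions 1 and 2. For $1\le j\le J$ we have $jQ'\bmod Q=j\Delta_0\ge\Delta_0$, which gives condition 3 and the readings. ∎

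*Proof of Theorem 3(3).* It is undecidable whether a finite system of equations of the forms $s_i=1$, $s_i+s_j=s_k$ and $s_is_j=s_k$ has a solution in $\mathbb N$ [16]. Given such a system, we construct an expressible condition.

We represent each number $s$ by a size parameter that is required to be a multiple of $c$, and read that parameter as $cs$. Linear conditions on these numbers are then expressible, with $c$ serving as the unit. Impose the linear equations of the system. Introduce further numbers $R,K,B$, and require the following.

- We have $0\le s_i\le R$ for all $i$, as well as $R\ge1$ and $0<K<B$.
- Two verniers, with $\Delta=cR$ and $\Delta=c(R+1)$, each have a reading with second entry $cK$.
- A vernier with $q=cB$ and $\Delta=c$ has a reading $(cW_j,cs_j)$ for every $j$, where $W_j$ is a new number.
- For each equation $s_is_j=s_k$, a vernier with $\Delta=c(B-s_i)$ has a reading with second entry $c(W_j-s_k)$.

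All unspecified entries are fresh size parameters.

Suppose that the condition holds, and apply Lemma 20. Both $R$ and $R+1$ divide $K$, so $B>R^2+R$. Also $W_j=Bs_j$. For a product equation, $B-s_i$ divides $Bs_j-s_k$, and hence divides $s_is_j-s_k$. Since $|s_is_j-s_k|\le R^2<B-s_i$, the equation holds.

Conversely, take a solution of the system. Choose $R\ge\max(1,\max_is_i)$ and $K=R(R+1)$. Starting from $I=I'=(0,1)$, apply Lemma 21 with $J=R+1$ to the verniers in turn, each time using the intervals left by the previous step. Begin with the vernier that has $\Delta_0=1$, and let $B$ be its $Q$, chosen larger than $K$. This determines $\Delta_0$ for all other verniers. Every required reading has index at most $R+1$.

Let $I,I'$ be the final intervals. For large $a$ there are $0<c_0,c_1<a$ with $c_0/a\in I$ and $(c_1a+c_0)/a^2\in I'$. Taking $b=a^2$ and $c=c_1a+c_0$ realizes all the verniers at once.

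The system is thus unsolvable iff the union of the constructed SDBMs is non-empty under every valuation that respects the pattern. ∎

## 5 Related Work

SDBMs and their harmonic subclass are due to Pitchanathan et al. [17], who treat numeric strides. Difference bound matrices with symbolic bounds were used by Annichini, Asarin and Bouajjani [1].

Code generation for symbolic tile sizes is well developed [18]. Iooss, Alias and Rajopadhye [12] show that tiling stays within the polyhedral model when all tile sizes are fixed multiples of one parameter. Presburger arithmetic with multiplication by one parameter is decidable and admits quantifier elimination in an extended language [5,15]. Our Digit Lemma combines the quotient-and-remainder decompositions used in these works with the Feferman–Vaught method [8].

Existential Presburger arithmetic with divisibility was shown decidable by Bel'tyukov [4] and Lipshitz [14], and its complexity is now known [3,13]. With quantifier alternation and unrestricted divisors, divisibility defines multiplication [19]. Bozga and Iosif [6] study decidable restrictions, including that of a single divisor variable. Theorem 3(3) needs only three moduli, one of which may be promised to divide another, and it needs no addition of variables.

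The closest work to Theorem 3(2) is that of Hieronymi, Ma, Oei, Schaeffer, Schulz and Shallit [9]. They use automata to decide the common first-order theory of the structures $(\mathbb R,<,+,\mathbb Z,\alpha\mathbb Z)$ with $\alpha$ irrational. Bare decidability for two strides can be derived from their theorem. Our contribution is the elementary cutoff, which Proposition 10 rules out in the presence of addition. The bounded carries in Lemmas 13 and 16 follow the idea of addition in Ostrowski numeration [2]. The case distinction in Lemma 15 is a form of the three-gap phenomenon [21].

On the negative side, Hieronymi and Tychonievich [11] obtain undecidability from three suitably independent discrete subgroups of $(\mathbb R,<,+)$. Hieronymi, Nguyen and Pak [10] use continued fractions to prove complexity lower bounds related to Proposition 10.

## 6 Conclusion

First-order properties of SDBMs can be verified for all tile sizes exactly when each stride is incomparable with at most one other. In that case verification reduces to testing parameter values up to a cutoff, which is singly exponential for harmonic patterns and doubly exponential for all tame patterns. For any other pattern, even non-emptiness of a union of SDBMs for all parameter values is undecidable. Locally harmonic sentences remain decidable under every pattern.

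The exact complexity for two unrelated strides lies between PSPACE and EXPSPACE, and we do not know whether a singly exponential cutoff suffices there. Our undecidability proof uses a union of SDBMs, and leaves open the case of a single SDBM.

## Appendix A: Deferred Proofs

*Proof of Lemma 16.* Write $g\in G_H$ as $g^-+\sum_{i=1}^Ny_iv_i+g^+$. Here $g^-$ is the part involving the generators $v_0,v_1$, and $g^+$ is the part involving $v_N,v_{N+1}$. Each $y_i$ is a fixed linear function of $z_i$, and $|y_i|\le He_i$.

At a cut $\sigma$, consider the coordinates $(\alpha,\beta)$ of $g^++\sum_{i\ge\sigma}y_iv_i$. Passing from cut $i+1$ to cut $i$ transforms them by
$$(\alpha,\beta)\mapsto(\beta,\ \alpha+e_i\beta+y_i).\tag{4}$$
Define the *state* of $g$ at $\sigma$ to be $+$ if $\beta>H$ and $\alpha+\beta>2H$. Define it to be $-$ if the same holds for $(-\alpha,-\beta)$, and to be the pair $(\alpha,\beta)$ otherwise.

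The state $+$ persists under (4), since $\alpha+e_i\beta+y_i\ge\alpha+\beta-H>H$. So does the state $-$. Hence each state is determined by the preceding state and the letter. The state at cut $N+1$ depends only on $g$. The state at cut $1$ determines the sign of $X(g)$ and whether $g$ vanishes.

By Lemma 11(a,c), $\alpha$ is within $3H$ of the interval between $0$ and $\beta$. A state that is a pair therefore has $|\beta|\le5H$ and $|\alpha|\le8H$.

Reversal gives a second family of states, which evolve from cut $1$ to cut $N+1$ and determine the sign of $Y(g)$. Their transitions depend on the letter and the parity of its position. Let the *profile* of a cut consist of its parity and both states of every $g\in G_H$.

Apart from the parity, a profile is determined by comparing the numbers $\alpha$, $\beta$ and $\alpha+\beta$ with the integers in $[-8H,8H]$. These comparisons are the signs of $H^{O(n)}$ fixed affine functions of $O(n)$ numbers, namely the coordinates of the truncated generators at the cut. Since $M$ affine functions on $\mathbb R^D$ have at most $(2M+1)^D$ sign vectors, there are at most $H^{O(n^2)}$ profiles.

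If two cuts in $\{1,\dots,N\}$ have the same profile, delete the letters between them. The profiles of all remaining cuts are unchanged. Repeating this gives a non-empty segment of the required length.

Finally, consider one remaining letter. The requirement that it connect the two adjacent profiles, in both directions, is a system of linear conditions on $(e_i,z_i)$ with coefficients $O(H)$. Add the conditions $e_i\ge1$ and $\|z_i\|_\infty\le e_i$, and replace the letter by a small solution from Lemma 4. Doing so for every letter preserves all profiles. The resulting segment $w'$ therefore satisfies $w'\sim_Hw$. ∎

*Proof of Proposition 10.* Satisfiability of first-order sentences over finite binary words, with the order on positions, is not elementary [22]. We reduce from this problem.

Call a positive multiple $x$ of $a$ a *record* if $x\bmod b<y\bmod b$ for every smaller positive multiple $y$ of $a$. There are finitely many records $x_1<\dots<x_{N+1}$. For $i\le N$, label $x_i$ according to whether $x_{i+1}\le2x_i$. With addition, this binary word is first-order definable. It suffices to show that every non-empty word occurs.

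Given $e_1,\dots,e_N\in\{2,3\}$, put $\rho_{N+1}=0$, $\rho_N=1$ and $\rho_{i-1}=e_i\rho_i-\rho_{i+1}$. Take $a=\rho_1$ and $b=\rho_0$. Put $x_0=0$, $x_1=a$ and $x_{i+1}=e_ix_i-x_{i-1}$. The $x_i$ strictly increase and the $\rho_i$ strictly decrease.

Any two consecutive points $(x_i,\rho_i)$ form a basis of the lattice $\{(x,\rho):a\mid x,\ \rho\equiv x\bmod b\}$. The cones they span cover the non-negative quadrant. So for every positive multiple $x$ of $a$, the point $(x,x\bmod b)$ is coordinatewise at least some $(x_i,\rho_i)$ with $i\ge1$. It follows that the records are exactly $x_1,\dots,x_{N+1}$. Moreover, $x_{i+1}\le2x_i$ iff $e_i=2$. Thus every non-empty word occurs.

Under a fixed valuation a sentence belongs to Presburger arithmetic, which has an elementary decision procedure. An elementary cutoff would therefore give an elementary algorithm. ∎
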